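# The Price of an Unbiased Fit: Determinant Laws for Exact Forecast Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

A least-squares residual fitted to sampled forecasts is biased for the population residual that a calibration audit declares as its target. Weighting each batch by its Gram determinant removes the bias. For a partition, it suffices to sample until every cell is occupied. We ask whether some rule for accepting batches or stopping acquisition can avoid the determinant for other nuisance spaces. At a fixed budget, we classify all weights that preserve every target. Unless the nuisance space splits into separate blocks, the determinant is the only one, up to scale. With optional stopping, the determinant reappears as a cost. For nondegenerate continuous features, the least expected number of paths that makes the fit unbiased is the reciprocal of the normalized population Gram determinant, up to constants depending only on the dimension. The lower bound holds for every rule at every diffuse predictive law. One rule matches it at all these laws and uses every path it draws.

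## 1 Introduction

An auditor who can only sample a forecaster must estimate the projection that defines the audited error. PathTail (Anonymous, 2026) shows that the ordinary least-squares residual can then have nonzero mean under the null. It repairs that residual in two ways. The *Volume score* multiplies it by the Gram determinant of the batch and applies to every nuisance space. *Occupancy stopping* leaves it unweighted and samples until each cell is represented, but applies only to partitions.

The two repairs behave very differently. Occupancy stopping succeeds with probability tending to one as its cap grows. In PathTail's four-state design with predictive law $(.49,.01,.01,.49)$, accepting batches in proportion to their determinant keeps at most 7.84% of them, whatever the budget. Is this loss a property of one construction, or does exactness force it?

We show that exactness forces the determinant, either as an acceptance probability or as a sample size. Our contributions are:

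- **Uniqueness of the Volume weight.** We classify the batch weights that make the empirical residual exact. The 7.84% ceiling holds for every fixed-budget rule (Section 3).
- **A lower bound for every stopping rule.** With diffuse features, any exact rule that succeeds with constant probability draws on the order of $1/\det G_P$ paths or more (Section 4.1).
- **A matching rule.** One rule attains this order at every law, never returns a neutral update, and has nearly the best precision allowed by its mean cost (Sections 4.2–4.3).

## 2 The Empirical Residual and Its Acquisition

### 2.1 Defining an Exact Rule

Let $\phi:\mathcal X\to\mathbb R^p$, $p\ge2$, be a bounded measurable basis of a nuisance space that contains constants. Singletons of $\mathcal X$ are measurable, and we write $\phi_x=\phi(x)$. We consider all predictive laws $P$ with $G_P=\mathbb E_P\phi\phi^\top\succ0$. A bounded target $f$ has coefficient $\beta_P=G_P^{-1}\mathbb E_P\phi f$ and population residual $r_P^f=f-\phi^\top\beta_P$. Define

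$$d_*=\sup_P\det G_P,\qquad \rho(P)=\det G_P/d_* .$$

The ratio $\rho(P)\in(0,1]$ does not depend on the basis.

For iid paths $X_1,X_2,\ldots\sim P$, put $A_n=\sum_{i\le n}\phi_{X_i}\phi_{X_i}^\top$ and $D_n=\det A_n$. When $D_n>0$, let $\widehat\beta_n$ be the ordinary least-squares coefficient from all $n$ paths.

An *acquisition rule* consists of an almost surely finite stopping time $N\ge1$ and an acceptance indicator $B$ decided at time $N$, with $B=0$ when $D_N=0$. It may use the paths and independent randomness, but not $P$ or $f$. Its score is $U(y)=B\{f(y)-\phi_y^\top\widehat\beta_N\}$, and $c(P)=\mathbb E_PB$. The rule is *exact* if $\mathbb E_PU(y)=c(P)r_P^f(y)$ for all $P,f,y$. Equivalently,

$$\mathbb E_P[B(\widehat\beta_N-\beta_P)]=0\quad\text{for all }P,f. \tag{1}$$

Our main tool is the matrix $H(P)=\mathbb E_P[BA_N^{-1}]$. When $B\equiv1$, it is the covariance of the fit for linear responses with independent unit-variance noise. Every rule satisfies

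$$H(P)\succeq c(P)^2\,G_P^{-1}/\mathbb E_PN \tag{2}$$

(Appendix A.1).

### 2.2 Partitions and Connected Designs

Two distinct states lie in the same *block* if they belong to a common minimal set of states with linearly dependent features. Blocks are the connected components of the feature matroid. They partition $\mathcal X$, and their feature spans form a direct sum (Oxley, 2011, Chapter 4). A design with one block is *connected*.

For a partition, the blocks are the cells. The four-state design $\phi=(1,x_1,x_2)$ on $\{0,1\}^2$ is connected, with $\det G_P=\sum_y\prod_{x\ne y}P_x$ and $d_*=1/16$. Its residual space is one-dimensional, so preserving the single target $x_1x_2$ is equivalent to Equation 1. The law in the introduction has $\rho=.0784$.

### 2.3 Related Work

The closest results are those of Dereziński et al. (2019; 2022), who prove that determinant reweighting makes least squares unbiased. Lahiri (1951) gave the analogue for ratio estimators. Theorem 1 is a converse to these results. Dereziński et al. also sample the reweighted law by discarding draws. Given an accurate covariance estimate, their cost is linear in a leverage bound. Our rules must fit all the paths they draw.

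Optional stopping is usually studied as a source of bias (Shin et al., 2019), to be corrected by changing the estimator (Girshick et al., 1946). Stopping at an information threshold is classical in correctly specified models (Lai & Siegmund, 1983). Here the estimator is fixed, the target need not be linear, and we optimize over stopping rules.

Our construction borrows permutation averaging from Bernoulli factories (Nacu & Peres, 2005) and martingale identities from U-statistics (Hoeffding, 1961). The necessity proofs differentiate an overdetermined system until it closes, as in the classical treatment of Killing's equation.

## 3 Exact Weights at a Fixed Budget

### 3.1 Which Weights Preserve the Target?

Averaging a weight over path orderings changes no expectation, so it suffices to treat symmetric weights. We allow negative values.

**Theorem 1 (Uniqueness of the Volume weight).** *Let $M\ge p$, and let $a$ be a bounded symmetric function of $M$ paths that vanishes when $D_M=0$. Then $\mathbb E_P[a(\widehat\beta_M-\beta_P)]=0$ for all $P,f$ if and only if*

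$$a=D_M\cdot u(\text{numbers of paths in the blocks})$$

*for some function $u$. In a connected design, $a$ is a constant multiple of $D_M$.*

Exactness is a first-order differential equation for $\mathbb E_P[aA_M^{-1}]$. Equality of mixed partial derivatives forces $\mathbb E_Pa/\det G_P$ to stay constant when mass moves within a block. Appendices A.2–A.3 give the proof.

### 3.2 Consequences for Neutral Updates

Write $(M)_p=M(M-1)\cdots(M-p+1)$.

**Corollary 2 (Fixed-budget acceptance).** *(i) In a connected design, the largest acceptance probability of an exact rule with $N=M$ is*

$$(M)_p\det G_P/\sup D_M\le\rho(P).$$

*(ii) For $M\ge p+2$, accepting every nonsingular batch is exact if and only if the nuisance space is spanned by the indicators of a partition.*

PathTail's four-state counterexample therefore has an analogue in every nuisance space other than a partition.

## 4 Stopping Acquisition Beyond Partitions

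### 4.1 How Many Paths Does Stopping Require?

With a random budget, biases at different sample sizes can cancel, and Theorem 1 no longer applies.

Call $P$ *diffuse* if $\phi_X$ lies in each proper linear subspace with probability zero. Call the *features diffuse* if every neighborhood of every $\phi_x$ carries the features of some diffuse law. Polynomial features on a box are diffuse, as is every law with a density there.

**Theorem 3 (Determinant lower bound).** *Suppose the features are diffuse. There is a constant $C_p$, depending only on $p$, such that every exact rule satisfies*

$$\operatorname{tr}\{G_PH(P)\}\le C_p\,\rho(P),\qquad \mathbb E_PN\ge\frac{c(P)^2}{C_p\,\rho(P)}$$

*at every diffuse law $P$.*

The bound holds at each law, so a rule cannot become cheap at one law by paying more at others. It requires no cap or moment condition.

The proof shows that $H$, averaged over random finite supports, is a polynomial of degree at most $p-1$ in the law. An accepted fit needs $p$ distinct paths. This gap of one degree bounds $H$ in each direction, and the bounds multiply to a determinant (Appendix A.4).

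### 4.2 A Matching Rule

**Theorem 4 (Matching rule).** *For each $\eta>0$ there is $h_0=h_0(p,\eta)$ with the following property. For every $h\ge h_0$, some exact rule with $B\equiv1$ uses only the features and satisfies*

$$\mathbb E_PN\le(1+\eta)\frac h{\rho(P)},\qquad H(P)\preceq\frac{\rho(P)}h\,G_P^{-1}$$

*at every law $P$. Diffuseness is not required.*

Together, Theorems 3 and 4 determine the optimal cost of a rule with $B\equiv1$ for diffuse features and laws:

$$\mathbb E_PN\asymp_p\frac{\sup_{P'}\det G_{P'}}{\det G_P}. \tag{3}$$

The matching rule also attains Equation 2 within a factor $1+\eta$.

For example, take $\phi=(1,x)$ on $[-1,1]^{p-1}$ and $P$ uniform on $[-\epsilon,\epsilon]^{p-1}$. The largest leverage over the domain has order $\epsilon^{-2}$, whereas the optimal cost has order $\epsilon^{-2(p-1)}$.

The rule typically stops soon after $D_n/(d_*n^{p-1})$ passes $h$. Small corrections to its stopping probabilities make $p$ weighted moments of $N$ independent of $P$, which cancels the bias exactly (Appendix A.5).

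### 4.3 Finite Designs

On a finite domain, $\widehat\beta_N$ is a convex combination of finitely many interpolants. Theorem 4 then gives a bounded score with $c(P)=1$, which can enter PathTail's evidence update. The determinant also governs the large-budget behavior of these designs.

**Proposition 5 (Effective sample size).** *On a finite domain, suppose a sequence of exact rules satisfies $mH_m(P)\to G_P^{-1}/\ell(P)$ locally uniformly over interior laws, with $0<\ell<\infty$. Then $\ell(P)\det G_P$ depends only on the block probabilities.*

For a partition, this imposes no restriction on $\ell$. In a connected design, the effective sample size $m\ell(P)$ must be proportional to $1/\det G_P$. Theorem 4 attains that profile as $\eta\to0$.

## 5 Discussion and Conclusion

Occupancy stopping is inexpensive because the Gram determinant of a partition depends only on its block probabilities. In a connected design, the determinant fixes the acceptance probability at a fixed budget. With diffuse features, it also fixes the order of the optimal stopping cost.

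These results concern the ordinary fit and rules that serve every target. They do not restrict other scores, such as PathTail's Pooled score, or procedures that discard individual paths. We have not optimized the constants in Equation 3, and the stopping result for finite designs is asymptotic. The matching rule averages over permutations, so it settles sampling cost without giving a fast algorithm.

## References

Anonymous. PathTail: Preserving calibration targets from finite forecast samples. Submitted to ICLR 2027, 2026.

M. Dereziński, M. K. Warmuth, and D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. In *AISTATS*, 2019.

M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23(167), 2022.

M. A. Girshick, F. Mosteller, and L. J. Savage. Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics*, 17, 1946.

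W. Hoeffding. The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

D. B. Lahiri. A method of sample selection providing unbiased ratio estimates. *Bulletin of the International Statistical Institute*, 33, 1951.

T. L. Lai and D. Siegmund. Fixed accuracy estimation of an autoregressive parameter. *Annals of Statistics*, 11, 1983.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

J. Oxley. *Matroid Theory*. Oxford University Press, 2nd edition, 2011.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In *NeurIPS*, 2019.

J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3, 2011.

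J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

## A Proofs and Rule Constructions

We derive a differential constraint on exact rules, use it for the necessity results, and then construct the matching rule.

### A.1 Determinant Identities

For $I\subset[n]$, let $\Phi_I$ have rows $\phi_{X_i}^\top$, and let $r_I=(r_P^f(X_i))_{i\in I}$. Cramer's rule and Cauchy–Binet give

$$D_n=\sum_{|I|=p}\det(\Phi_I)^2,\qquad \operatorname{adj}A_n=\sum_{|I|=p-1}\operatorname{adj}(\Phi_I^\top\Phi_I), \tag{A.1}$$

$$D_n(\widehat\beta_n-\beta_P)=\sum_{|I|=p}\det(\Phi_I)\operatorname{adj}(\Phi_I)\,r_I . \tag{A.2}$$

Both sides of (A.2) are zero when $D_n=0$.

For $j$ iid pairs of rows in $\mathbb R^j$, expansion gives $\mathbb E[\det(u_i^\top)\det(v_i^\top)]=j!\det\mathbb Euv^\top$. Hence $\mathbb ED_n=(n)_p\det G_P$ and $\mathbb E\operatorname{adj}A_n=(n)_{p-1}\operatorname{adj}G_P$. Each term in (A.2) has mean zero because $\mathbb E_P\phi r_P^f=0$. These identities underlie volume-rescaled sampling (Dereziński et al., 2022).

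To prove Equation 2, assume $\mathbb EN<\infty$ and take expectations in

$$2Bv^\top w\le Bv^\top A_N^{-1}v+w^\top A_Nw.$$

Use Wald's identity $\mathbb EA_N=G_P\,\mathbb EN$ and set $w=c(P)G_P^{-1}v/\mathbb EN$.

### A.2 A Differential Constraint

Fix a finite set $F$ of states whose features span $\mathbb R^p$. For $\theta\in(0,\infty)^F$, put $G_\theta=\sum_x\theta_x\phi_x\phi_x^\top$, $|\theta|=\sum_x\theta_x$ and $P=\theta/|\theta|$. Derivatives $\partial_x=\partial/\partial\theta_x$ are taken in the sense of distributions.

Let $\mathcal K$ consist of the symmetric-matrix-valued distributions $J$ for which some symmetric $\mathsf TJ$ satisfies

$$(\partial_xJ)\phi_x=(\mathsf TJ)\phi_x\qquad\text{for all }x\in F.$$

The equations on a basis determine $\mathsf TJ$. In particular, $\mathcal K$ is closed under distributional limits.

**Lemma 6 (Closure).** *The operators $\partial_x$ and $\mathsf T$ preserve $\mathcal K$ and commute. Put $\xi_x=\partial_x-\mathsf T$.*

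*(i) For $J\in\mathcal K$, $(\xi_xJ)\phi_x=0$. If $\phi_{x_1},\ldots,\phi_{x_p}$ is a basis, then $\xi_{x_1}\cdots\xi_{x_p}J=0$.*

*(ii) If $t$ is continuous and $t(\theta)\operatorname{adj}G_\theta\in\mathcal K$, then $t$ depends only on the masses of the blocks of $F$.*

*Proof.* Differentiating the definition shows that $\partial_yJ\in\mathcal K$ and $\mathsf T\partial_yJ=\partial_y\mathsf TJ$. Put $K=\mathsf TJ$. By symmetry,

$$\phi_x^\top(\partial_yK)\phi_y=\phi_y^\top(\partial_yK)\phi_x=\phi_y^\top(\partial_y\partial_xJ)\phi_x .$$

The last expression is symmetric in $x,y$. Thus the $F\times F$ matrix on the left is symmetric, and its columns lie in the range of the feature matrix $\Psi$ with rows $\phi_x^\top$. It therefore equals $\Psi K'\Psi^\top$ for a symmetric $K'$. It follows that $(\partial_yK)\phi_y=K'\phi_y$, so $K\in\mathcal K$.

The first claim in (i) restates the definition. By commutativity, the product annihilates every $\phi_{x_i}$ and hence is zero.

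For (ii), the Sherman–Morrison formula gives $(\partial_x\operatorname{adj}G_\theta)\phi_x=0$. Hence $(\partial_xt)\operatorname{adj}(G_\theta)\phi_x=K\phi_x$ for one matrix $K$. A minimal dependence $\sum\alpha_x\phi_x=0$ then yields $\sum\alpha_x(\partial_xt)\phi_x=0$. Such a dependence is unique up to scale, so the derivatives $\partial_xt$ agree on its support. They therefore agree on each block. □

**Lemma 7 (Exact rules satisfy the constraint).** *For an exact rule, $H$ is continuous on the laws on $F$ with spanning support, and $\theta\mapsto H(\theta/|\theta|)$ belongs to $\mathcal K$.*

*Proof.* The probability of accepting with count vector $\mathbf n$ is $w(\mathbf n)P^{\mathbf n}$, where $w\ge0$ does not depend on $P$. Thus

$$H=\sum_{\mathbf n}w(\mathbf n)P^{\mathbf n}A(\mathbf n)^{-1}.$$

There are finitely many bases, so nonsingular counts satisfy $\|A(\mathbf n)^{-1}\|\le C_F/\max(1,\min_xn_x)$. The polynomials $\Pr_P(N>n)$ decrease to zero, locally uniformly by Dini's theorem. This proves continuity.

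For interior $P$, put $\epsilon=\min_xP_x/2$. Then

$$BN\|A_N^{-1}\|\le C_F/\epsilon+C_F\sum_nn\,\mathbf 1\{\text{some count at time }n\text{ is below }\epsilon n\}.$$

Chernoff's inequality makes the mean locally bounded. We may therefore differentiate the series termwise as a distribution:

$$\partial_xH=|\theta|^{-1}\,\mathbb E[B(n_x/P_x-N)A_N^{-1}].$$

Equation 1 for $f=\mathbf 1_{\{x\}}$ says that $\mathbb E[Bn_xA_N^{-1}]\phi_x=c(P)P_xG_P^{-1}\phi_x$. Hence $H\in\mathcal K$, with

$$\mathsf TH=|\theta|^{-1}\{c(P)G_P^{-1}-\mathbb E[BNA_N^{-1}]\}.\qquad\square$$

*Proof of Proposition 5.* By Lemma 7, the limit is continuous and belongs to $\mathcal K$. It equals $|\theta|^{1-p}\{\ell(P)\det G_P\}^{-1}\operatorname{adj}G_\theta$. Apply Lemma 6(ii). □

### A.3 Classification at a Fixed Budget

*Proof of Theorem 1.* Every basis has the same vector $\mathbf r$ of block counts. If $a=D_Mu$, each nonzero term $I$ of (A.2) is multiplied by $u(\mathbf r+\text{block counts outside }I)$. This factor is independent of $X_I$, so the mean remains zero.

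For the converse, first restrict to a finite spanning set $F$. Define the homogeneous polynomials

$$c(\theta)=|\theta|^M\mathbb E_Pa,\qquad J(\theta)=|\theta|^M\mathbb E_P[aA_M^{-1}].$$

Exactness for $f=\mathbf 1_{\{x\}}$ gives $(\partial_xJ)\phi_x=c(\theta)G_\theta^{-1}\phi_x$. Thus $J\in\mathcal K$ and $\mathsf TJ=t\operatorname{adj}G_\theta$, where $t=c/\det G_\theta$. By Lemma 6, $\mathsf TJ\in\mathcal K$ and $t$ depends only on block masses.

The matrix $\mathsf TJ$ is polynomial, and so is its determinant $t^p(\det G_\theta)^{p-1}$. The polynomial $\det G_\theta$ is affine in each variable and hence squarefree. No nonconstant $p$th power divides $(\det G_\theta)^{p-1}$, so $t$ has no denominator.

Thus $t$ is a homogeneous polynomial of degree $M-p$ in the block masses. On the simplex, it is the mean of a function $u_0$ of the block counts of $M-p$ draws. By (A.1), the statistic $D_Mu_0(\text{block counts}-\mathbf r)/(M)_p$ has mean $c(P)$. Matching multinomial coefficients identifies it with $a$.

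On a general domain, take any two nonsingular batches with equal block counts. For each pair of their states in a common block, adjoin a minimal dependent set containing the pair. The blocks of the resulting finite set are restrictions of the original blocks. The finite case shows that $a/D_M$ agrees on the two batches. □

*Proof of Corollary 2.* In (i), the symmetrized acceptance probability is $uD_M$ for a constant $u\le1/\sup D_M$, and equality is feasible. Also $\sup D_M\ge\sup_P\mathbb E_PD_M=(M)_pd_*$.

For (ii), suppose a block has rank at least two. Choose a basis and two of its states in that block. Give them multiplicities $(M-p+1,1)$ or $(M-p,2)$, and use the other basis states once. The block counts agree but the determinants differ, so $a=\mathbf 1\{D_M>0\}$ is not exact.

If all blocks have rank one, the presence of constants makes the features equal within each block. The space is then a partition, and $D_M$ is a function of the block counts. □

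### A.4 The Lower Bound for Stopping Rules

Fix an exact rule. The constant $C_p$ may change between lines. Put $u_0=p^{-p-1}/2$.

**Lemma 8 (Extrapolation).** *Let $g$ be a polynomial of degree at most $p-1$ with $g(1)\ge0$. If $0\le g(u)\le b+u^pg(1)$ for $u=u_0,2u_0,\ldots,pu_0$, then $g(1)\le C_pb$.*

*Proof.* Each Lagrange basis polynomial for these nodes has absolute value at most $u_0^{1-p}$ at one. Hence

$$g(1)\le pu_0^{1-p}\{b+(pu_0)^pg(1)\}=pu_0^{1-p}b+g(1)/2.\qquad\square$$

A list of states is *generic* if any $p$ of its features form a basis. For lists $z,y$ of length $m\ge p$, let $P_z$ be the uniform law on $z$, and put

$$P_\omega=\frac1m\sum_{i=1}^m\{\omega_i\delta_{z_i}+(1-\omega_i)\delta_{y_i}\}.$$

**Lemma 9 (Degree bound).** *Let the $\omega_i$ be iid with mean $u$. Each of the following is a polynomial in $u$ of degree at most $p-1$:*

*(a) $\mathbb E_\omega H(P_\omega)$, if $\omega_i\in\{0,1\}$ and the combined list $(z,y)$ is generic;*

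*(b) $\mathbb E_\omega H(P_\omega)\phi_y$, if $\omega_i\in\{u_0,1\}$, the list $z$ is generic, and all $y_i$ equal one state $y$.*

*Proof.* For $|I|=p$, expand

$$\prod_{i\in I}(\partial_{z_i}-\partial_{y_i})H=\prod_{i\in I}(\xi_{z_i}-\xi_{y_i})H.$$

In (a), every term vanishes by Lemma 6(i). In (b), the term without $\xi_y$ vanishes, and all other terms annihilate $\phi_y$.

By mollification, the corresponding finite differences vanish inside the cone. By continuity, they also vanish at boundary laws with spanning support. A function on a product set whose $p$-fold mixed differences vanish is a sum of functions of at most $p-1$ coordinates. Taking expectations proves both claims. □

Mark each draw from $P_\omega$ by its list, and let $L$ count the draws from the second list up to time $N$. An accepted run with $L=0$ visits at least $p$ distinct $z_i$. Its probability is $\prod_i\omega_i^{n_i}$ times its probability under $P_z$, and this factor has mean at most $u^p$. Therefore

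$$\mathbb E_\omega\mathbb E_{P_\omega}[BA_N^{-1};L=0]\preceq u^pH(P_z). \tag{A.3}$$

In case (b), $\phi_y^\top A_N^{-1}\phi_y\le1$ on accepted runs with $L\ge1$. Lemma 8 gives $\phi_y^\top H(P_z)\phi_y\le C_p$ for every state $y$. Since the features span,

$$\operatorname{tr}H(P_z)\le C_\phi\quad\text{for all generic }z, \tag{A.4}$$

where $C_\phi$ depends only on the feature map.

For diffuse $P$, define $\bar H_m(P)=\mathbb EH(P_Z)$ with $Z_1,\ldots,Z_m$ iid from $P$. Independent draws from diffuse laws are almost surely generic. By Lemma 9(a), $\bar H_m$ has degree at most $p-1$ on every segment of diffuse laws. It is polynomial on every finite simplex of such laws, so it has total degree at most $p-1$ there.

The first $n$ draws from $P_Z$ can be coupled with iid draws from $P$ unless an index repeats. This has probability at most $n^2/m$. Since $N$ is finite under $P$, the stopped samples converge in total variation as $m\to\infty$, and the same holds with marks. Truncation then gives

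$$v^\top H(P)v\le\liminf_mv^\top\bar H_m(P)v. \tag{A.5}$$

For $\Sigma\succ0$, let $\Omega(\Sigma)=\{v:v^\top\Sigma^{-1}v<1\}$. Let $\Lambda(\Sigma)\le1$ be the supremum of $\mathbb E_P[B/N]$ over diffuse laws with features in $\Omega(\Sigma)$, or zero if there are none.

**Lemma 10 (Local bound).** *If $P$ is such a law and $\phi_y\in\Omega(\Sigma)$, then*

$$\limsup_m\phi_y^\top\bar H_m(P)\phi_y\le C_p\Lambda(\Sigma).$$

*Proof.* Choose a diffuse $P'$ with features in a ball of radius $\epsilon$ about $\phi_y$ contained in $\Omega(\Sigma)$. Put $P^u=uP+(1-u)P'$ and $g(u)=\phi_y^\top\bar H_m(P^u)\phi_y$. This is case (a), with the two lists drawn from $P$ and $P'$.

On an accepted run with $L\ge1$, let $\bar\phi$ be the mean feature of those $L$ draws. Since $L\bar\phi\bar\phi^\top\preceq A_N$ and $\|\bar\phi-\phi_y\|\le\epsilon$,

$$\phi_y^\top A_N^{-1}\phi_y\le2/L+2\epsilon^2\operatorname{tr}A_N^{-1}.$$

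Equations (A.3)–(A.4) and convergence in total variation give, as $m\to\infty$,

$$g(u)\le u^pg(1)+2\,\mathbb E_{P^u}[B/L;L\ge1]+2\epsilon^2C_\phi+o(1).$$

Let $u\le1/2$. On $L\ge N/8$, we have $1/L\le8/N$. On $L<N/8$, the likelihood ratio of the marked stopped sample under $P^u$ against $P^{7/8}$ is at most

$$(4/7)^{N-L}8^L\le\{8(4/7)^7\}^{N/8}\le e^{-N/8}\le8/N.$$

Thus $\mathbb E_{P^u}[B/L;L\ge1]\le16\Lambda(\Sigma)$. Apply Lemma 8, let $m\to\infty$, and then let $\epsilon\to0$. □

*Proof of Theorem 3.* For any state $y$, put $\Sigma'=\Sigma+\phi_y\phi_y^\top$. The ellipsoid $\Omega(\Sigma')$ contains both $\Omega(\Sigma)$ and $\phi_y$. If a diffuse $P$ has features in $\Omega(\Sigma)$, then $A_N\preceq N\Sigma$. Lemma 10 and (A.5) yield

$$\phi_y^\top\Sigma^{-1}\phi_y\;\mathbb E_P[B/N]\le\phi_y^\top H(P)\phi_y\le C_p\Lambda(\Sigma').$$

Take the supremum over $P$ and add $\Lambda(\Sigma)\le\Lambda(\Sigma')$. The matrix determinant lemma gives

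$$\Lambda(\Sigma)/\det\Sigma\le C_p\,\Lambda(\Sigma')/\det\Sigma'.$$

Iterate with $p$ states and optimize over them. Since $\sup D_p\ge p!\,d_*$,

$$\Lambda(\Sigma)\le C_p\det\Sigma/d_*. \tag{A.6}$$

Now fix any diffuse $P$. Partition the feature range into finitely many cells of diameter less than $\epsilon$. Write $P=\sum_j\theta_jP_j$ for the resulting mixture of diffuse conditional laws, and choose a point $v_j$ in each cell.

The function $V_m(P')=\operatorname{tr}\{G_{P'}\bar H_m(P')\}$ is nonnegative and has degree at most $p$ on mixtures of the $P_j$. Homogenize it to degree $p$, so that

$$V_m(P)=\sum_{j_1,\ldots,j_p}\theta_{j_1}\cdots\theta_{j_p}V_m[j_1,\ldots,j_p].$$

The polarization formula gives

$$V_m[j_1,\ldots,j_p]=\frac1{p!}\sum_{\emptyset\ne I\subset[p]}(-1)^{p-|I|}|I|^p\,V_m\Big(\frac1{|I|}\sum_{i\in I}P_{j_i}\Big).$$

Every law $P'$ on the right has features in $\Omega(\Sigma)$, where $\Sigma=4(\sum_iv_{j_i}v_{j_i}^\top+\epsilon^2I_p)$. Integrate Lemma 10 over $y\sim P'$, using (A.4) and the reverse Fatou lemma. With (A.6), this gives $\limsup_mV_m(P')\le C_p\det\Sigma/d_*$. Hence, by (A.5),

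$$\operatorname{tr}\{G_PH(P)\}\le\frac{C_p}{d_*}\sum_{j_1,\ldots,j_p}\theta_{j_1}\cdots\theta_{j_p}\det\Big(\sum_iv_{j_i}v_{j_i}^\top+\epsilon^2I_p\Big).$$

As $\epsilon\to0$, the sum tends to $\mathbb E_PD_p=p!\det G_P$. This proves the first inequality. Equation 2 gives the second. □

### A.5 Construction of the Matching Rule

We prove Theorem 4. Fix $\nu\ge2$ with $2/(\nu-1)<\eta$. We then choose $\delta\in(0,1)$ small and $h$ large. Unless stated otherwise, constants depend only on $p,\nu$, and $o(1)$ refers to $h\to\infty$, uniformly in the sample, its size and $P$.

**Normalization.** By Kiefer & Wolfowitz (1960), a determinant-maximizing Gram matrix $G_*$ on the closure of the feature range satisfies $\phi^\top G_*^{-1}\phi\le p$. After a change of basis, $\|\phi\|^2\le p$ and $d_*=1$. Put $t_n=D_n/(hn^{p-1})$. The arithmetic–geometric mean inequality gives

$$D_n\le n^p,\qquad\lambda_{\min}(A_n)\ge ht_n/e,\qquad\lambda_{\min}(G_P)\ge\rho(P)/e. \tag{A.7}$$

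We use the matrix Chernoff bound (Tropp, 2011; 2012). Suppose $u_1,\ldots,u_n$ are iid, or sampled without replacement, with $\mathbb Euu^\top=I_p$ and $\|u\|^2\le K$. Then, for $0<\gamma<1$,

$$\Pr\Big(\Big\|n^{-1}\sum_iu_iu_i^\top-I_p\Big\|>\gamma\Big)\le2p\,e^{-\gamma^2n/(3K)}. \tag{A.8}$$

Throughout, $\gamma=h^{-1/4}$.

**Moment accounts.** We construct weights $w_n\ge0$, depending on the first $n$ features, and stopping masses $\pi_n=w_nD_n$. Let $\langle\cdot\rangle_k$ denote averaging over permutations of the first $k$ paths.

For $k\ge p^2$ and $0\le j<p$, let $W_{k,j}$ be the permutation average of a product of $j$ factors $\det(\Phi_I)^2/p!$ on disjoint index sets. Then

$$\frac{D_k^j}{(k)_{pj}}\Big\{1-\frac{C}{\lambda_{\min}(A_k)}\Big\}\le W_{k,j}\le\frac{D_k^j}{(k)_{pj}}, \tag{A.9}$$

where the lower bound assumes $D_k>0$. To see this, draw $j$ independent sets with probabilities $\det(\Phi_I)^2/D_k$. The ratio of $W_{k,j}$ to the upper bound is the probability that they are disjoint. Index $i$ has inclusion probability $\phi_{X_i}^\top A_k^{-1}\phi_{X_i}\le p/\lambda_{\min}(A_k)$, and these probabilities sum to $p$. A union bound proves (A.9).

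Put $m_s=\nu/(\nu+s)$ for $0\le s\le p$, and $b_{k,s}=m_sh^{-s}W_{k,s-1}$ for $1\le s\le p$. At the times $n_i=p^2+i$, $1\le i\le p$, set $w_{n_i}=h^{-3/2}+w_i'$, where

$$\sum_iw_i'\,n_i^{p-s}=-\mathbf 1\{s\ge2\}\,b_{p^2,s},\qquad1\le s\le p.$$

This Vandermonde system has solution $O(h^{-2})$, so $0\le w_{n_i}\le2h^{-3/2}$. All other weights before $k_0=p^2+p+1$ are zero. Define

$$b_{k,0}=1-\Big\langle\sum_i\pi_{n_i}\Big\rangle_k=1-o(1),\qquad\mu_s=h^{-3/2}\sum_in_i^{p-s}+\mathbf 1\{s=1\}\frac{m_1}h.$$

The $\mu_s$ are deterministic. At the *checkpoints* $k=k_0,2k_0,4k_0,\ldots$, record what remains:

$$S_{k,0}=1-\Big\langle\sum_{n<k}\pi_n\Big\rangle_k,\qquad S_{k,s}=\mu_s-\Big\langle\sum_{n<k}w_nn^{p-s}\Big\rangle_k\quad(1\le s\le p). \tag{A.10}$$

Put $v_{n,0}=1$ and $v_{n,s}=n^{p-s}/D_n$ for $s\ge1$. Then

$$S_{k_0}=b_{k_0},\qquad b_{2k}=\langle b_k\rangle_{2k},\qquad S_{2k}=\Big\langle S_k-\sum_{n=k}^{2k-1}\pi_nv_n\Big\rangle_{2k}.$$

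For $n\ge k_0$, we take $w_n=0$ and omit the term whenever $\pi_n=0$.

**Stopping masses.** Define

$$\Gamma_s(t)=\max(1,t)^{-\nu-s},\qquad\psi(t)=\min\{(t/4)^{p+1},(t/4)^{-\nu}\}.$$

We maintain the following invariant for every sample and all $0\le s\le p$:

$$S_{k,s}=b_{k,s}\Gamma_s(t_k)+\zeta_{k,s}v_{k,s},\qquad|\zeta_{k,s}|\le\delta\psi(t_k). \tag{A.11}$$

When $D_k=0$, this means $S_k=b_k$ and $\zeta_k=0$. It holds at $k_0$ because $t_{k_0}\le k_0/h<1$.

The matrices $\big(k^{-1}\sum_{n=k}^{2k-1}(k/n)^{s+s'}\big)_{0\le s,s'\le p}$ are positive definite and have a positive definite limit. Their inverses are therefore uniformly bounded. This gives numbers $\chi_n$, linear in $\zeta_k$, such that

$$\sum_{n=k}^{2k-1}\chi_n(k/n)^s=\zeta_{k,s},\qquad|\chi_n|\le C\delta\psi(t_k)/k.$$

For $k\le n<2k$, set

$$\pi_n=\Gamma_0\Big(\frac{t_kn}k\Big)-\Gamma_0\Big(\frac{t_k(n+1)}k\Big)+\mathbf 1\{t_k\ge1\}\chi_n. \tag{A.12}$$

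These masses are symmetric in the first $k$ paths and vanish when $t_k\le1/2$. For $t_k\ge1$, the first difference is at least $\nu2^{-\nu-1}t_k^{-\nu}/k$. Also $\psi(t)\le8^\nu\Gamma_0(2t)$. For small $\delta$ and large $h$, we therefore have $\pi_n\ge0$ and, by telescoping,

$$0<S_{k,0}-\sum_{j=k}^{n-1}\pi_j\le2\Gamma_0(t_kn/k),\qquad k\le n\le2k. \tag{A.13}$$

**Lemma 11 (The invariant persists).** *For large $h$, (A.11) at $k$ implies (A.11) at $2k$.*

*Proof.* Fix the multiset of the first $2k$ features. If $\lambda_{\min}(A_{2k})<h/(2e)$, then (A.7) gives $t_n<1/2$ for every prefix of every ordering. No mass is assigned from $k_0$ onward, so $S_{2k}=b_{2k}$ and (A.11) holds.

Otherwise $k\ge h/(4e)$. Write $t=t_{2k}$ and, for a uniformly random ordering, $t'=t_k$. The new error $\zeta_{2k,s}v_{2k,s}$ is the mean of

$$Y_s=\zeta_{k,s}v_{k,s}+b_{k,s}\{\Gamma_s(t')-\Gamma_s(t)\}-\sum_{n=k}^{2k-1}\pi_nv_{n,s}.$$

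Apply (A.8) with $K=2kp/\lambda_{\min}(A_{2k})$ on a grid of $O(1/\gamma)$ times, and use monotonicity of $A_n$ between them. This gives an event $\mathcal G$ on which $A_n=(1+o(1))(n/2k)A_{2k}$ in the Loewner order for all $k\le n\le2k$. Its complement has probability at most

$$C\gamma^{-1}\exp\{-\sqrt h\max(t,1/2)/(6ep)\}. \tag{A.14}$$

*On $\mathcal G$.* Here $t'=(1+o(1))t/2$ and $v_{n,s}=(1+o(1))(k/n)^sv_{k,s}$. Equation (A.9) gives $b_{k,s}=(1+o(1))m_s(t')^sv_{k,s}$.

The first difference in (A.12), summed against $(k/n)^s$, equals

$$(1+o(1))\int_{t'}^{2t'}\Big(\frac{t'}z\Big)^s\nu z^{-\nu-1}\mathbf 1\{z\ge1\}\,dz=(1+o(1))\,m_s(t')^s\{\Gamma_s(t')-\Gamma_s(2t')\}.$$

For $t\ge1/2$, this cancels the middle term of $Y_s/v_{k,s}$ up to $o(1)t^{-\nu}=o(1)\psi(t)$. Replacing $v_{n,s}/v_{k,s}$ by $(k/n)^s$ has the same order of error, since $\sum\pi_n=O(t^{-\nu})$. For $t<1/2$, the last two terms of $Y_s$ vanish. The correction $\chi$ removes $\zeta_{k,s}$ when $t'\ge1$. Thus

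$$Y_s/v_{k,s}=\zeta_{k,s}\mathbf 1\{t'<1\}+o(1)\psi(t).$$

If $t'<1$, then $t<4$ and $\psi(t')=(2^{-p-1}+o(1))\psi(t)$. Since $v_{k,s}=(2^s+o(1))v_{2k,s}$,

$$|Y_s|\le(\delta/2+o(1))\,\psi(t)\,v_{2k,s}.$$

*Off $\mathcal G$.* We claim that $|Y_s|\le Ct^{p+1}v_{2k,s}$. Monotonicity of $D_n$ gives $t'\le2^{p-1}t$. When $D_k>0$, we also have $v_{k,s}\le2^p(t/t')v_{2k,s}$. Together with $\psi(t')\le(t')^{p+1}$, these inequalities bound the first term of $Y_s$.

The other two terms vanish unless $t>2^{-p}$. The second is at most $Ct^sv_{2k,s}$ by (A.9). The third requires $t'>1/2$ and is at most $2^pv_{k,s}\le Ctv_{2k,s}$. This proves the claim.

By (A.14), the contribution from outside $\mathcal G$ is $o(1)\psi(t)v_{2k,s}$. Adding the two contributions proves (A.11). □

**The rule.** Before $k_0$, stop at $n_i$ with total probability $\pi_{n_i}$ given the paths. On reaching checkpoint $k$, schedule a stop at $n\in[k,2k)$ with probability $\pi_n/S_{k,0}$, and otherwise continue to $2k$. Equation (A.13) makes this possible. The rule stops only when $D_n>0$.

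By induction, the probability of reaching $k$ given the paths has permutation average $S_{k,0}$. Hence, for every nonnegative symmetric function $Z$ of $n$ paths,

$$\mathbb E[Z;N=n]=\mathbb E[Z\pi_n]. \tag{A.15}$$

**Cost.** Write $\rho=\rho(P)$. By (A.7)–(A.8), $D_k/k^p\ge(1-\gamma)^p\rho$ except with probability $2p\,e^{-\gamma^2k\rho/(3ep)}$. Equation (A.13) gives, for $n>h/\rho$,

$$\Pr(N\ge n)\le(2+o(1))(n\rho/h)^{-\nu}+2p\,e^{-\gamma^2n\rho/(6ep)}.$$

Summation yields

$$\mathbb EN\le\frac h\rho\Big\{1+\frac2{\nu-1}+o(1)\Big\}\le(1+\eta)\frac h\rho.$$

For $s\ge1$, (A.9) and (A.11) give $k^s|S_{k,s}|\le C(k/h)\max(1,t_k)^{-\nu-1}$. The same concentration bound shows that, for fixed $P$ and $h$,

$$k^s\,\mathbb E|S_{k,s}|\to0\qquad(k\to\infty). \tag{A.16}$$

**Precision and exactness.** Let $F_n=\sum_{I\subset[n],|I|=j}\kappa(X_I)$ for a bounded symmetric kernel $\kappa$. Assume either that $j=p-1$, or that $j=p$ and $\mathbb E\kappa=0$. Let $\kappa_i$ be $\kappa$ with all but $i$ arguments integrated out, and put

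$$R_k(z)=\sum_{I\subset[k],\,|I|\le j}\binom{z-k}{j-|I|}\kappa_{|I|}(X_I)=\sum_{s=1}^pR_{k,s}z^{p-s}.$$

The assumption ensures that the degree is at most $p-1$. The coefficients are symmetric in the first $k$ paths and satisfy $|R_{k,s}|\le Ck^s\|\kappa\|_\infty$.

For integers $z\ge k$, we have $R_k(z)=\mathbb E[F_z\mid X_{1:k}]$. Thus, for $n\le k$, the identity $\mathbb E[R_k(z)\mid X_{1:n}]=R_n(z)$ holds for infinitely many $z$, and hence as a polynomial identity. Evaluating at $z=n$ gives $\mathbb E[R_k(n)\mid X_{1:n}]=F_n$. By (A.10),

$$\sum_{n<k}\mathbb E[w_nF_n]=\mathbb E\sum_{n<k}w_nR_k(n)=\sum_{s=1}^p\mathbb E[R_{k,s}(\mu_s-S_{k,s})].$$

Let $\mu$ be the linear functional with $\mu(z^{p-s})=\mu_s$. Since $\mathbb ER_k(z)=\binom zj\mathbb E\kappa$, (A.16) gives

$$\lim_k\sum_{n<k}\mathbb E[w_nF_n]=\mu\Big(\binom zj\Big)\,\mathbb E\kappa. \tag{A.17}$$

First take $F_n=\operatorname{adj}A_n\succeq0$. Equations (A.1), (A.15) and (A.17) yield

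$$H(P)\preceq\mu\big((z)_{p-1}\big)\operatorname{adj}G_P=\Big\{\frac{m_1}h+O(h^{-3/2})\Big\}\rho\,G_P^{-1}\preceq\frac\rho hG_P^{-1},$$

because $m_1<1$.

Cauchy–Schwarz and Wald's identity now give

$$\big(\mathbb E\|\widehat\beta_N-\beta_P\|\big)^2\le\operatorname{tr}H(P)\cdot\mathbb EN\cdot\mathbb E_P(r_P^f)^2<\infty.$$

Finally, take $F_n=D_n(\widehat\beta_n-\beta_P)$, whose kernel in (A.2) has mean zero. Equations (A.15) and (A.17) give $\mathbb E(\widehat\beta_N-\beta_P)=0$. This proves Theorem 4. □
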